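# Mixed quasi-variational inequalities of Coulomb friction: nonuniqueness for every friction coefficient in inhomogeneous or nonlinear plane elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniqueness and error bounds for strongly monotone mixed quasi-variational inequalities are usually derived from skew-symmetry of the bifunction. The static Signorini problem with Coulomb friction lacks this property, with a defect proportional to the friction coefficient. We show that small friction cannot replace skew-symmetry, even for a plane isotropic body with a flat contact segment. We construct a linearly elastic body which, for every positive friction coefficient, has two solutions under some smooth load. Its shear modulus is constant. Its other Lamé modulus is continuous, smooth except at one point, and arbitrarily close to a constant. Nonuniqueness for every friction coefficient also holds for each homogeneous material with linear shear response and a smooth, nondecreasing, Lipschitz volumetric response that is not linear. In this case the body is smooth and clamped along whole boundary components, and the load has any prescribed finite smoothness. In both cases no gap function bounds the distance to a given solution. Linear bodies with constant or Hölder continuous moduli are not covered.

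**MSC:** 49J40; 74M10; 74M15; 35J57

**Keywords:** mixed quasi-variational inequality; Coulomb friction; nonuniqueness; skew-symmetric bifunction; error bounds

## 1 Introduction

Mixed quasi-variational inequalities describe equilibria in which a nonsmooth cost depends on the unknown state. Let $K$ be a closed convex subset of a real Hilbert space $V$, let $A:V\to V^*$ be strongly monotone and Lipschitz continuous, and let $f\in V^*$. The *mixed quasi-variational inequality problem*, denoted by MQVIP, asks for $u\in K$ such that

$$\langle Au-f,v-u\rangle+j(u,v)-j(u,u)\ge0,\qquad\forall v\in K.\tag{1.1}$$

Following Fukushima [1] and Solodov [2], Khan, Iqbal and Shehu [3] studied uniqueness and gap function error bounds for a set-valued version of (1.1) with moving constraints. Their structural assumption is that $j$ is *skew-symmetric*:

$$j(u,u)-j(u,v)-j(v,u)+j(v,v)\ge0.\tag{1.2}$$

The classical example of (1.1), due to Duvaut and Lions [4], does not satisfy (1.2). We now describe it.

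Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz domain with points $z=(x,y)=x+iy$. It is clamped on a closed set $\Gamma_D\subset\partial\Omega$ of positive length. We assume that $\Omega$ coincides with $\{y>0\}$ in an open rectangle $\Gamma_0\times(-\rho_0,\rho_0)$ disjoint from $\Gamma_D$. The contact boundary $\Gamma_C$ is a compact nondegenerate subinterval of $\Gamma_0$. Put

$$V=\{u\in H^1(\Omega)^2:u=0\text{ on }\Gamma_D\},\qquad K=\{u\in V:u_2\ge0\text{ on }\Gamma_C\}.$$

Fix $\mu>0$ and let $e(u)$ be the symmetric gradient. The stress is given either by the linear law

$$\sigma_\lambda(u)=2\mu e(u)+\lambda(z)(\operatorname{div}u)I,\qquad 0\le\lambda\in C(\overline\Omega),\tag{1.3}$$

or by the homogeneous nonlinear law

$$\sigma(u)=2\mu e(u)+\Pi(\operatorname{div}u)I,\qquad \Pi\in C^\infty(\mathbb R),\quad\Pi(0)=0,\quad0\le\Pi'\le L.\tag{1.4}$$

In both cases $\langle Au,v\rangle=\int_\Omega\sigma(u):\nabla v$ defines a Lipschitz operator, which is strongly monotone by Korn's inequality. On $\Gamma_0$ we write $(s,q)=\sigma n=-(\sigma_{12},\sigma_{22})$ for the shear traction and the pressure.

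The *Signorini–Coulomb problem*, denoted by SCP, with friction coefficient $F>0$ asks for $u\in V$ such that

$$-\operatorname{div}\sigma(u)=f\ \text{ in }\Omega,\qquad\sigma(u)n=0\ \text{ on }\partial\Omega\setminus(\Gamma_D\cup\Gamma_C),\tag{1.5}$$

$$u_2\ge0,\quad q\ge0,\quad qu_2=0,\quad|s|\le Fq,\quad su_1=-Fq|u_1|\quad\text{on }\Gamma_C.\tag{1.6}$$

Its weak form is (1.1) with $j(u,v)=F\int_{\Gamma_C}q(u)|v_1|$. All solutions constructed below have continuous tractions and satisfy (1.6) pointwise, so they also solve (1.1).

For SCP the left side of (1.2) equals $F\int(q(u)-q(v))(|u_1|-|v_1|)$. It has no sign, but it carries the factor $F$. This suggests that strong monotonicity should give uniqueness and error bounds once $F$ is small.

If the pressure in $j$ is mollified, uniqueness does hold for small $F$ (Duvaut [5]). It also holds after discretization, with a threshold that depends on the mesh (Haslinger [6]).

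For SCP itself, existence for small $F$ goes back to Nečas, Jarušek and Haslinger [7]; see also [8, 9]. Renard [10] proved uniqueness under an additional condition on the slip of one solution. Hild [11] found multiple solutions for large $F$, and Ballard [12] found them for small $F$ in the quasi-static evolution problem. We know of no published example of a fixed body with several static solutions for arbitrarily small $F$.

In this paper we give such examples in the plane.

* For (1.3), a single continuous modulus $\lambda$, arbitrarily close to a positive constant, gives nonuniqueness for every $F>0$, under a smooth load depending on $F$ (Theorem 4.1).
* For (1.4), every $\Pi$ that is not linear gives nonuniqueness for every $F>0$, under a suitable load of any prescribed finite smoothness. Here $\partial\Omega$ is smooth and $\Gamma_D$ is a union of its components (Theorem 4.2).

The difference of the two solutions has to satisfy $s<F|q|$ on the zone where both are in contact. We obtain this by small variations of $\lambda$ on many scales, which amplify $q$ and leave $s$ unchanged.

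Several classical ideas enter. Gradient fields in media with constant shear modulus were used by Hill [13]. Building multiple solutions from a field that solves the homogeneous equations is in the spirit of [11, 14]. Lacunary boundary layers are reminiscent of the singular elliptic measures of Caffarelli, Fabes and Kenig [15]. The logarithmic peak function in Section 3 is a device of Kahane and Katznelson [16].

The paper is arranged as follows. Section 2 reduces nonuniqueness to the existence of a field that we call a pattern, and proves that patterns are stable. Section 3 constructs patterns. Section 4 contains the nonuniqueness theorems and their consequence for error bounds.

## 2 Preliminaries and basic facts

Let $B_r$ be the disc of radius $r$ about the origin and $B_r^+$ its upper half. A *chart* is a system of coordinates, obtained by a horizontal translation and a dilation, in which $\Omega\cap B_5=B_5^+$ and $[-5,5]\subset\Gamma_C$. Displacements are dilated with the domain, so the stress laws and (1.6) are unchanged. The constant in Korn's inequality $\|\nabla v\|_{L^2}\le C\|e(v)\|_{L^2}$ on $V$ is also unchanged.

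"Smooth in $B_5^+$" includes the flat boundary $(-5,5)$. We put

$$I_0=[-\tfrac43,\tfrac43],\qquad I_1=[-\tfrac53,\tfrac53],$$

and fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. We use the standard $L^p$ and Schauder regularity theory for coercive elliptic systems [17, 18].

**Definition 2.1** A nonnegative function, defined on a set containing all solutions, is a *gap function* if it vanishes exactly at the solutions.

**Definition 2.2** Fix a chart, and let $\lambda$ be as in (1.3) and smooth on $\overline{B_5^+}$. A field $U\in V$ is an *$F$-pattern for $\lambda$* if it is smooth in $B_5^+$, the stress $\sigma_\lambda(U)$ is divergence free, its traction vanishes on $\partial\Omega\setminus(\Gamma_D\cup[-2,2])$, and its boundary data $(U,s,q)$ satisfy:

* (P1) $U_1>0$ on $[-2,2]$; $U_2=0$ on $[-1,1]$; $U_2\le0$ on $I_0$; and $U_2<0$ for $\frac43\le|x|\le3$.
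* (P2) $s<F|q|$ on $[-1,1]$.
* (P3) $|s|<Fq$ for $1\le|x|\le\frac53$; and $s=0$, $q\ge0$ for $|x|\ge\frac53$.

An $F$-pattern is an $F'$-pattern for all $F'\ge F$. It is continuous on $\Gamma_C$, by the $L^p$ estimates for continuous coefficients.

A continuous perturbation of the boundary data is called *admissible* if it changes neither $U$ on $I_0$ nor $(s,q)$ outside $I_1$. Conditions (P1)–(P3) survive admissible perturbations that are uniformly small on $[-3,3]$.

We first show that a pattern is the difference of two contact states.

**Lemma 2.1** *Let $U$ be an $F$-pattern. There are smooth data $(u^-,s^-,q^-)$, compactly supported in $\Gamma_0$, such that both*

$$(u^-,s^-,q^-)\quad\text{and}\quad(u^+,s^+,q^+)=(u^-+U,\ s^-+s,\ q^-+q)$$

*satisfy (1.6). Moreover, $s^-=q^-=0$ for $|x|\ge1$, and $u^-$ is constant on $\Gamma_C\setminus(-3,3)$.*

*These data are affine functions of $(U,s,q)$ with smooth coefficients. With the same coefficients, (1.6) remains true after any admissible perturbation that is uniformly small on $\Gamma_C$.*

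*Proof* By (P2) and (P3), the open sets $\{s<Fq\}\cup\{|x|>1\}$ and $\{s<-Fq\}\cap(-1,1)$ cover the line. Let $\alpha,1-\alpha$ be a smooth partition of unity subordinate to them, in this order.

Choose a smooth $\beta$ with values in $[0,1]$, equal to $1$ near $\{|x|\ge1\}$, such that $\alpha=1$ on $\operatorname{supp}\beta$ and $s+Fq>0$ on $\operatorname{supp}\beta\cap[-1,1]$.

On $\operatorname{supp}\alpha\cap\operatorname{supp}(1-\alpha)$ we have $s<-F|q|$. Hence there is $d_0\in C_c^\infty(-1,1)$, $d_0\ge0$, which vanishes on this set and exceeds $|s|+F|q|$ on the compact set $\operatorname{supp}(1-\beta)\cap\{s\ge-F|q|\}$. Then

$$s-Fq<(1-\alpha)d_0\ \text{ on }[-1,1],\qquad s+Fq<\alpha d_0\ \text{ on }\operatorname{supp}(1-\beta).$$

These strict inequalities, and the one on $\operatorname{supp}\beta\cap[-1,1]$, persist under small perturbations. Together with (P3), they show that $d=d_0+\beta(s+Fq)$ satisfies

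$$d\ge0,\qquad\alpha(1-\alpha)d=0,\qquad s-Fq\le(1-\alpha)d,\qquad s+Fq\le\alpha d\tag{2.1}$$

everywhere. Define

$$q^\pm=\frac{d-s\pm Fq}{2F},\qquad s^-=Fq^--(1-\alpha)d,\qquad s^+=-Fq^++\alpha d.$$

Then $q^+-q^-=q$ and $s^+-s^-=s$, and (2.1) gives $|s^\pm|\le Fq^\pm$. For $|x|\ge1$ we have $d=s+Fq$ and $\alpha=1$, so $s^-=q^-=0$.

Take cutoffs $\chi_0\in C_c^\infty(-3,3)$ and $\chi_1\in C_c^\infty(\Gamma_0)$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and near $\Gamma_C$, respectively. With $M_0>\max_{\Gamma_C}|U_2|$, put

$$u^-=\big(-\chi_0\alpha U_1,\ -\chi_0U_2+(\chi_1-\chi_0)M_0\big).$$

By (P1), $u_2^\pm\ge0$ on $\Gamma_C$. Also $u_2^-=0$ on $[-1,1]$ and $u_2^+=0$ on $[-2,2]$, so $q^\pm u_2^\pm=0$.

On $[-2,2]$ we have $u_1^-=-\alpha U_1\le0$ and $u_1^+=(1-\alpha)U_1\ge0$. By (2.1), $s^-=Fq^-$ where $\alpha>0$, and $s^+=-Fq^+$ where $\alpha<1$. This is the last condition in (1.6). Outside $[-2,2]$ all tractions vanish. □

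The next lemma corrects an approximate solution by an admissible perturbation. An auxiliary field removes the singularities that a direct change from Dirichlet to Neumann conditions would cause.

**Lemma 2.2** *Let $\lambda$ be as in Definition 2.2, with $\lambda\le L$ in $\Omega$ and $|\partial_x\lambda|,|\partial_x^2\lambda|\le L$ in $B_4^+$. Let $\ell(v)=\int_\Omega(G:\nabla v+b\cdot v)$, where $G,b\in L^2(\Omega)$ are smooth in $B_5^+$, and put*

$$[\ell]=\sup\{\ell(v):v\in V,\ v|_{I_0}=0,\ \|\nabla v\|_{L^2}\le1\}+\sum_{k\le2}\|\partial_x^k(G,b)\|_{L^2(B_4^+)}.$$

*There is $Y\in V$, smooth in $B_5^+$ and zero on $I_0$, such that $\int_\Omega\sigma_\lambda(Y):\nabla v=\ell(v)$ for all $v\in V$ vanishing on $I_1$, and*

$$\|Y\|_{H^1(B_4^+)}+\max_{[-3,3]}\big(|Y|+|(\sigma_\lambda(Y)-G)n|\big)\le C[\ell].\tag{2.2}$$

*The constant depends only on $\mu$, $L$ and the Korn constant.*

*Proof* Fix a smooth function $\omega(x)$ equal to $0$ on $I_0$ and to $\pi/2$ outside $I_1$, and set $\omega=\pi/2$ on the rest of $\partial\Omega$. On the space

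$$\mathcal V=\{(Y,\eta)\in V\times H^1(\Omega)^2:\ Y\cos\omega=\eta\sin\omega\ \text{ on }\partial\Omega\}$$

consider the problem

$$\int_\Omega\sigma_\lambda(Y):\nabla v+\int_\Omega\nabla\eta:\nabla\xi=\ell(v),\qquad\forall(v,\xi)\in\mathcal V.\tag{2.3}$$

Elements of $\mathcal V$ satisfy $Y=0$ on $I_0$ and $\eta=0$ on $\partial\Omega\setminus I_1$. The Lax–Milgram theorem and Poincaré's inequality in $B_4^+$ therefore give a solution with $\|(Y,\eta)\|_{H^1(B_4^+)}\le C[\ell]$. If $v$ vanishes on $I_1$, then $(v,0)\in\mathcal V$, which gives the required equation.

In $B_5^+$ use the unknowns $Y\cos\omega-\eta\sin\omega$ and $Y\sin\omega+\eta\cos\omega$. Then (2.3) is a coercive system with smooth coefficients. On the whole flat boundary it has a Dirichlet condition for the first unknown and a natural condition for the second. Its solution is thus smooth in $B_5^+$.

Taking difference quotients in $x$ twice gives

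$$\|\partial_x^kY\|_{H^1(B_{7/2}^+)}\le C[\ell],\qquad k\le2,$$

and this uses only $x$-derivatives of the coefficients. The field $\sigma_\lambda(Y)-G$ has divergence $-b$. So it and its first two $x$-derivatives are bounded by $C[\ell]$ in $H(\operatorname{div};B_{7/2}^+)$. Its normal trace is then bounded in $H^{3/2}$ near $[-3,3]$, and (2.2) follows from the Sobolev embedding. □

**Lemma 2.3** *Let $\lambda$ have an $F$-pattern, and let $L>0$. There is $a>0$ such that every $\lambda'$ satisfying the hypotheses of Lemma 2.2 and $|\{\lambda'\ne\lambda\}|<a$ has an $F$-pattern in the same chart.*

*Proof* Let $U$ be the pattern. Apply Lemma 2.2 to $\lambda'$, with $b=0$ and $G=(\lambda-\lambda')(\operatorname{div}U)I$. The derivatives $\partial_x^kG$, $k\le2$, are uniformly bounded in $B_4^+$ and vanish almost everywhere on $\{\lambda'=\lambda\}$. Since also $\nabla U\in L^2(\Omega)$, we get $[\ell]\to0$ as $a\to0$. Now

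$$\sigma_{\lambda'}(U+Y)=\sigma_\lambda(U)+\sigma_{\lambda'}(Y)-G.$$

This stress is divergence free and has the traction of $\sigma_\lambda(U)$ on $\partial\Omega\setminus(\Gamma_D\cup I_1)$. By (2.2), the boundary data of $U+Y$ are a small admissible perturbation of those of $U$. □

Finally, we recall some classical half-plane solutions. Fix a constant $\lambda_0>0$, and write $\sigma_0=\sigma_{\lambda_0}$ and $\gamma=(\lambda_0+\mu)/(\lambda_0+3\mu)\in(0,1)$. For $g,h$ holomorphic in $\{y>0\}$ and smooth up to the boundary, put

$$\mathsf D[g]=(\operatorname{Re}g,0)-\gamma y\nabla\operatorname{Im}g,\qquad\mathsf S[h]=\big((1-\gamma)\operatorname{Re}h,(1+\gamma)\operatorname{Im}h\big)-2\gamma y\nabla\operatorname{Im}h.$$

**Lemma 2.4** *Both fields solve $\operatorname{div}\sigma_0(U)=0$, and the following hold.*

* (a) *$\operatorname{div}\mathsf D[g]=(1-\gamma)\operatorname{Re}g'$. On $y=0$ this field has $U_2=0$, $s=\mu(1+\gamma)\operatorname{Im}g'$ and $q=\mu(1-\gamma)\operatorname{Re}g'$.*
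* (b) *On $y=0$ the field $\mathsf S[h]$ has $U_2=(1+\gamma)\operatorname{Im}h$, $s=0$ and $q=-4\mu\gamma\operatorname{Re}h'$.*
* (c) *For smooth $\varphi$, the stress $\sigma_0(\nabla\varphi)-(\lambda_0+2\mu)\Delta\varphi\,I$ is divergence free. If $\varphi_y=0$ on $y=0$, its tractions there are $s=0$ and $q=2\mu\varphi_{xx}$.*

*Proof* Both fields have the form $U=W-\gamma y\nabla\psi$, with $W,\psi$ harmonic and $\psi_y=\operatorname{div}W$. Hence $\operatorname{div}U=(1-\gamma)\psi_y$ and $\Delta U=-2\gamma\nabla\psi_y$. The Lamé system follows from $(\lambda_0+\mu)(1-\gamma)=2\mu\gamma$. The tractions follow from

$$s=-\mu(\partial_yU_1+\partial_xU_2),\qquad q=2\mu\,\partial_xU_1-(\lambda_0+2\mu)\operatorname{div}U.$$

The stress in (c) equals $2\mu(\nabla^2\varphi-\Delta\varphi\,I)$. □

## 3 Patterns for small friction coefficients

In this section $\lambda_b\in C^\infty(\overline\Omega)$ is nonnegative. It equals $\lambda_0>0$ in a half-disc $D$, which is the intersection of $\Omega$ with a disc whose horizontal diameter lies in $\Gamma_C$. We use the chart in which $D=B_R^+$. The number $R>25$ is chosen last.

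We start from a frictionless field that is singular at the origin. Let $\rho$ be a smooth probability density that is positive exactly on $(1,2)$. With the principal square root, define

$$Q(z)=\frac1{z^2}\int_1^2\frac{\rho(r)\,dr}{\sqrt{1-z^2/r^2}},\qquad h'=\frac{z^{-2}-Q}{2\gamma},\quad h(0)=0,\qquad U^*=\mathsf S[h]-\nabla\log|z|.$$

The function $h$ is holomorphic near $0$. It is smooth up to the real axis, because integration by parts transfers each derivative $z\partial_z$ of the integral to $\rho$. At infinity, $U^*$ is bounded and $\nabla U^*=O(|z|^{-2})$.

On the real axis, $\operatorname{Im}Q$ vanishes for $0<|x|\le1$ and has the sign of $x$ for $|x|>1$. By Lemma 2.4, the boundary data of $U^*$ satisfy, for $x\ne0$,

$$\begin{gathered}U_2^*=0\ \text{ for }|x|\le1,\qquad U_2^*<0\ \text{ for }|x|>1,\qquad s^*=0,\\ q^*=2\mu\operatorname{Re}Q>0\ \text{ for }|x|<2,\qquad q^*=0\ \text{ for }|x|\ge2.\end{gathered}\tag{3.1}$$

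Also, $q_0:=q^*-2\mu x^{-2}$ is bounded and nonnegative on $[-\frac12,\frac12]$.

The next lemma replaces the singularity by a smooth core and transfers the field to $\Omega$. Let $\mathcal A=\{\frac12\le|z|\le1,\ y\ge0\}$.

**Lemma 3.1** *Let $g$ be as in Lemma 2.4. Let $\varphi$ be smooth on $\{y\ge0\}$, with $\varphi_y=\Delta\varphi=0$ on $y=0$ and $\operatorname{supp}\Delta\varphi\subset B_{1/4}$. Put*

$$P=\mathsf D[g]+\nabla(\varphi+\log|z|),$$

*and suppose that $\|P\|_{C^4(\mathcal A)}\le\kappa$, where $0<\kappa\le1$. For all large $R$ there is $U\in V$, smooth in $B_5^+$, such that*

$$\Sigma=\sigma_{\lambda_b}(U)-(\lambda_0+2\mu)\Delta\varphi\,I\tag{3.2}$$

*is divergence free, has zero traction on $\partial\Omega\setminus(\Gamma_D\cup[-2,2])$, and, with $(s,q)=\Sigma n$, satisfies the following.*

* (i) *$U_1>0$ on $[-2,2]$, $U_2=U_2^*$ on $I_0\setminus\{0\}$, and $(s,q)=(0,q^*)$ outside $I_1$.*
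* (ii) *$(U_2,s,q)=(U_2^*,0,q^*)+O(\kappa)$ for $\frac12\le|x|\le3$.*
* (iii) *For $|x|\le\frac12$,*
$$s=\mu(1+\gamma)\operatorname{Im}g'+O(\kappa),\qquad q=q_0+\mu(1-\gamma)\operatorname{Re}g'+2\mu\varphi_{xx}+O(\kappa).$$
* (iv) *$\operatorname{div}U=(1-\gamma)\operatorname{Re}g'+\Delta\varphi+O(1)$ in $B_{1/4}^+$.*

*The implied constants do not depend on $g,\varphi,\kappa$ or $R$.*

*Proof* On the half-plane put

$$W=U^*+(M,0)+\zeta(|z|)P,\qquad\Sigma_1=\sigma_0(W)-(\lambda_0+2\mu)\Delta\varphi\,I.$$

In $B_{1/2}^+$ we have $W=\mathsf S[h]+(M,0)+\mathsf D[g]+\nabla\varphi$, so $W$ is smooth. By Lemma 2.4, $b_1=\operatorname{div}\Sigma_1$ is supported in $\mathcal A$, and $\|b_1\|_{C^2}\le C\kappa$.

Let $\chi_R=\zeta(\log|z|/\log R)$ for $|z|\ge1$, and $\chi_R=1$ for $|z|\le1$. Then $\chi_R=1$ on $B_{\sqrt R}$, and $\|\nabla\chi_R\|_{L^2}\to0$ as $R\to\infty$. Apply Lemma 2.2 to $\lambda_b$, with

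$$G=\chi_R\sigma_0(W)-\sigma_0(\chi_RW),\qquad b=b_1+\Sigma_1\nabla\chi_R,$$

and put $U=\chi_RW+Y$. The stress (3.2) equals

$$\chi_R\Sigma_1+\sigma_{\lambda_b}(Y)-G.$$

It is divergence free, and on $\partial\Omega\setminus(\Gamma_D\cup I_1)$ its traction is that of $\chi_R\Sigma_1$.

We estimate $[\ell]$. Both $G$ and $\Sigma_1\nabla\chi_R$ are supported in $\sqrt R\le|z|\le R$. There

$$|G|\le C(1+|M|)|\nabla\chi_R|,\qquad|\Sigma_1\nabla\chi_R|\le C|z|^{-3}.$$

If $v|_{I_0}=0$, Poincaré's inequality on successive dyadic half-discs bounds the mean of $|v|$ over $B_r^+$ by $C\log r\,\|\nabla v\|_{L^2}$, for $2\le r\le R$. Hence the contributions of $G$ and $\Sigma_1\nabla\chi_R$ to $[\ell]$ tend to zero. For each $M$ we thus have $[\ell]\le C\kappa$ once $R$ is large, with $C$ independent of $M$.

By (2.2), we can choose first $M$ and then $R$ so that $U_1>0$ on $[-2,2]$. The rest of (i)–(iii) follows from (2.2) and Lemma 2.4.

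Finally, $Y$ solves the homogeneous Lamé system with constant coefficients in $B_{1/2}^+$ and vanishes on its flat side. So $|\nabla Y|\le C\kappa$ in $B_{1/4}^+$, which gives (iv). □

Now we choose the core.

**Theorem 3.1** *For every $F>0$ and $\delta\in(0,\lambda_0)$ there is $\lambda\in C^\infty(\overline\Omega)$ such that $|\lambda-\lambda_b|\le\delta$, $\lambda=\lambda_b$ on $\overline\Omega\setminus D$, and $\lambda$ has an $F$-pattern in a chart with $B_5^+\subset D$.*

*Proof* We apply Lemma 3.1 with $g=g_0+g_1$ and $\varphi=\varphi_0+\varphi_1$. The parameters are chosen in the order $\tau,N,\varepsilon,c_1,n_1$. Put $\delta_1=\min\{\frac12,\delta/(\lambda_0+2\mu)\}$.

*Step 1: a narrow dip in the tangential displacement.* For $\tau,\varepsilon\in(0,1)$ let $g_0=-i\tau/(z+i\varepsilon)$. Then

$$H:=(1-\gamma)\operatorname{Re}g_0'=\frac{2(1-\gamma)\tau\,x(y+\varepsilon)}{|z+i\varepsilon|^4},\qquad\operatorname{Im}g_0'(x)=\tau\frac{x^2-\varepsilon^2}{(x^2+\varepsilon^2)^2}.\tag{3.3}$$

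Moreover, $\|\mathsf D[g_0]\|_{C^4(\mathcal A)}\le C_0\tau$, uniformly in $\varepsilon$. The remaining functions will satisfy

$$\begin{gathered}\|\mathsf D[g_1]\|_{C^4(\mathcal A)}\le\tau,\qquad\|\nabla(\varphi+\log|z|)\|_{C^4(\mathcal A)}\le\tau,\\ \operatorname{Im}g_1'\le0,\qquad|\operatorname{Re}g_1'|\le\pi\tau/2.\end{gathered}\tag{3.4}$$

So Lemma 3.1 will apply with $\kappa=(C_0+2)\tau$. By (iii), there is $C_1$, independent of all the parameters, such that

$$s\le C_1\tau x^{-2},\qquad q\ge2\mu\varphi_{xx}-C_1\tau x^{-2}\qquad(0<|x|\le\tfrac12).\tag{3.5}$$

Fix $\tau$ so small that $\kappa\le1$ and $C_1\tau<F(\mu-C_1\tau)$. By (3.1), (i) and (ii), a small $\tau$ also guarantees (P1), (P3), and (P2) for $\frac12\le|x|\le1$.

*Step 2: weak inclusions on many scales.* Let $\Phi$ be a smooth radial function on the plane with $\Phi(z)=-\log|z|$ for $|z|\ge1$. Put $r_k=4^{k-1}\varepsilon$, $z_k=4r_k(1+i)$, and

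$$\varphi_0(z)=\frac1{2N}\sum_{k=1}^N\Big[\Phi\Big(\frac{z-z_k}{r_k}\Big)+\Phi\Big(\frac{z-\bar z_k}{r_k}\Big)\Big].$$

This function is even in $y$. In the upper half-plane, $\Delta\varphi_0$ is supported in the disjoint discs $|z-z_k|\le r_k$. On the $k$th disc,

$$|\Delta\varphi_0|\le\frac{C}{Nr_k^2},\qquad H\ge\frac{c\tau}{r_k^2}.$$

Fix $N$, independently of $\varepsilon$, so that $|\Delta\varphi_0|\le\frac12\delta_1|H|$.

On $y=0$ we have $\partial_x^2\varphi_0=N^{-1}\sum_k\operatorname{Re}(x-z_k)^{-2}$. Hence there is $R_1>1$, depending only on $N$, such that

$$\partial_x^2\varphi_0(x,0)\ge\tfrac12x^{-2}\qquad(|x|\ge R_1\varepsilon).\tag{3.6}$$

Let $J=\{\varepsilon/2<|x|<R_1\varepsilon\}$, and let $Z$ be the union of $\overline J\times[0,\varepsilon]$ and the $N$ discs. The set $Z$ is the dilate by $\varepsilon$ of a fixed compact set that misses the line $x=0$. By (3.3), $|H|\ge c(\tau,N)\varepsilon^{-2}$ on $Z$. We can therefore fix $\varepsilon$ so small that:

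* $Z\subset B_{1/4}$ and $\|\nabla(\varphi_0+\log|z|)\|_{C^4(\mathcal A)}\le\tau$;
* the term $O(1)$ in (iv), increased by $\pi/2$, is at most $|H|/4$ on $Z$;
* (iii), (3.3) and (3.4) force $s<0$ for $|x|\le\varepsilon/2$.

The function $\varphi_1$ will be supported in $\overline J\times[0,\varepsilon]$. So (3.5) and (3.6) give (P2) for $R_1\varepsilon\le|x|\le\frac12$. It remains to obtain (P2) on $J$.

*Step 3: large pressure on most of $J$.* Let $\xi\ge0$ be smooth and positive exactly on $J$. Put $a_n(x)=\xi(x)\cos(2^nx)$ and

$$\phi_n=4^{-n}\Big(a_n(x)-\frac{y^2}2a_n''(x)\Big)\zeta(2^ny),\qquad\varphi_1=c_1\sum_{n=n_0}^{n_1}\phi_n,$$

where $n_0$ is fixed with $2^{-n_0}\le\varepsilon$.

On $y=0$ we have $\partial_y\phi_n=\Delta\phi_n=0$. Also $|\nabla^3\phi_n|\le C_\xi2^n$, and $\phi_n=0$ for $y\ge2^{-n}$. Consequently

$$|\Delta\varphi_1|\le C_\xi'c_1\sum_{2^ny\le1}2^ny\le2C_\xi'c_1.$$

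Fix $c_1>0$, independently of $n_1$, so that $|\Delta\varphi_1|\le\frac12\delta_1|H|$. The supports of $\Delta\varphi_0$ and $\varphi_1$ are disjoint, so

$$\operatorname{supp}\Delta\varphi\subset Z,\qquad|\Delta\varphi|\le\tfrac12\delta_1|H|.\tag{3.7}$$

On the other hand,

$$\partial_x^2\varphi_1(x,0)=-c_1\xi(x)\sum_{n=n_0}^{n_1}\cos(2^nx)+O(1),$$

uniformly in $n_1$. By the theorem of Salem and Zygmund [19], the sum divided by $\sqrt{(n_1-n_0+1)/2}$ converges in distribution on $[-\pi,\pi]$ to the standard normal law. Thus $|\partial_x^2\varphi_1(\cdot,0)|\to\infty$ in measure on $J$.

By (iii) and (3.4), there is $T>0$, independent of $n_1$ and $g_1$, such that

$$s\le T+\mu\operatorname{Im}g_1',\qquad|q-2\mu\,\partial_x^2\varphi_1|\le T\qquad\text{on }\overline J.\tag{3.8}$$

Hence (P2) holds on $\overline J$ outside the compact set

$$E=\{x\in\overline J:\ 2\mu|\partial_x^2\varphi_1(x,0)|\le T+T/F\},$$

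and $|E|\to0$ as $n_1\to\infty$.

*Step 4: negative shear on $E$.* Let $T_1=\exp(T/(\mu\tau))$. Choose $\psi\in C_c^\infty(-\frac14,\frac14)$ with $0\le\psi\le T_1$, $\psi=T_1$ on $E$, and $\int\psi\le T_1(|E|+1/n_1)$. Define

$$m(z)=\frac i\pi\int\frac{\psi(t)}{z-t}\,dt,\qquad g_1'=-i\tau\log(1+m),\qquad g_1(i)=0.$$

The function $m$ is smooth up to the real axis, and $\operatorname{Re}m\ge0$ is the Poisson integral of $\psi$. Therefore $|\operatorname{Re}g_1'|\le\pi\tau/2$ and $\operatorname{Im}g_1'\le0$. On $E$,

$$\mu\operatorname{Im}g_1'\le-\mu\tau\log(1+T_1)<-T,$$

so $s<0$ there by (3.8).

As $n_1\to\infty$ we have $\int\psi\to0$, so $g_1\to0$ on $\mathcal A$ with all derivatives. Fix $n_1$ so that $\|\mathsf D[g_1]\|_{C^4(\mathcal A)}\le\tau$. All of (3.4) now holds. Lemma 3.1 therefore provides $R$ and $U$ for which $U$ and the tractions of $\Sigma$ satisfy (P1)–(P3).

*Step 5: the modulus.* By (iv), (3.7) and the choice of $\varepsilon$, we have $|\operatorname{div}U|\ge|H|/2>0$ on $Z$. Define

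$$\lambda=\lambda_b-(\lambda_0+2\mu)\frac{\Delta\varphi}{\operatorname{div}U},$$

where the quotient is zero outside $\operatorname{supp}\Delta\varphi$. This function is smooth, and it equals $\lambda_b$ outside $Z$ and on $y=0$. By (3.7), $|\lambda-\lambda_b|\le\delta$. By (3.2), $\sigma_\lambda(U)=\Sigma$. Hence $U$ is an $F$-pattern for $\lambda$. □

## 4 Nonuniqueness and failure of error bounds for SCP

We first treat the linear law.

**Theorem 4.1** *Let $\Omega,\Gamma_D,\Gamma_C$ be as in Section 1, let $\mu,\lambda_0>0$ and $0<\delta<\lambda_0$, and let $z_*$ be an interior point of the segment $\Gamma_C$. There is*

$$\lambda\in C(\overline\Omega)\cap C^\infty(\overline\Omega\setminus\{z_*\}),\qquad|\lambda-\lambda_0|\le\delta,$$

*with the following property. For every $F>0$ there is $f\in C^\infty(\overline\Omega)^2$ such that SCP with the law (1.3) has at least two solutions. The same is true for every positive multiple of $f$.*

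*Proof* We choose inductively half-discs $D_k$ with diameters in $\Gamma_C$. Their closures are pairwise disjoint, avoid $z_*$, and shrink to $z_*$.

Start from the constant $\lambda_0$. At stage $k$, apply Theorem 3.1 in $D_k$ to the current modulus, with friction coefficient $1/k$ and tolerance $\delta/k$. This gives a smooth modulus $\lambda_k$ with a $1/k$-pattern. By Lemma 2.3, there is $a_k>0$ such that a $1/k$-pattern persists under any change of $\lambda_k$ that is supported away from $\overline{D_k}$, affects a set of area less than $a_k$, and keeps the modulus continuous with values in $[0,2\lambda_0]$. We require $|D_l|<2^{-l}a_k$ for all $l>k$.

The limit $\lambda=\lim\lambda_k$ is uniform. It is smooth away from $z_*$, equals $\lambda_0$ on $\partial\Omega$, and has a $1/k$-pattern for every $k$.

Given $F$, take $k\ge1/F$, the corresponding pattern $U$, and the data of Lemma 2.1. Write $w=(w_1,w_2)$ for the prescribed boundary value of $u^-$, and put

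$$\hat w=\Big(-\frac{s^-}\mu-w_2',\ -\frac{q^-+\lambda_0w_1'}{\lambda_0+2\mu}\Big),\qquad u^-(x,y)=\zeta(y/r)\big(w(x)+y\hat w(x)\big).$$

Here $r>0$ is small, and $u^-$ is extended by zero outside the rectangle of Section 1.

Then $u^-\in V$ is smooth. Its traction is $(s^-,q^-)$ on $\Gamma_0$ and zero on the rest of the boundary. It is constant near $z_*$, so $f=-\operatorname{div}\sigma_\lambda(u^-)$ is smooth on $\overline\Omega$. By Lemma 2.1, both $u^-$ and $u^-+U$ solve SCP with this load, and $U\ne0$ by (P1). The last assertion holds because (1.5)–(1.6) are positively homogeneous. □

**Remark 4.1** In contrast to [11], one body serves for all friction coefficients. In contrast to [12], the problem is static.

**Remark 4.2** For a single value of $F$, one application of Theorem 3.1 suffices, and $\lambda$ is then smooth everywhere. So even among smooth isotropic materials on a fixed domain, no positive uniqueness threshold for $F$ can depend only on the monotonicity and Lipschitz constants of $A$.

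Next we show that in a nonlinear material the load can create the required inhomogeneity.

**Theorem 4.2** *In addition to the assumptions of Section 1, let $\partial\Omega$ be of class $C^\infty$ and let $\Gamma_D$ be a union of its components. Let $\Pi$ be as in (1.4) and not linear. For every $F>0$ and every integer $k\ge2$ there is $f\in C^{k-2}(\overline\Omega)^2$ such that SCP with the law (1.4) has at least two solutions in $C^k(\overline\Omega)^2$.*

*Proof* (a) *The prestrain.* Choose $\theta_0$ with $\Pi''(\theta_0)\ne0$. Then $\lambda_0=\Pi'(\theta_0)>0$, and $\Pi'$ is smoothly invertible near $\theta_0$. Theorem 3.1, with $\lambda_b\equiv\lambda_0$ and small $\delta$, gives $\theta_1\in C^\infty(\overline\Omega)$ such that $\Pi'(\theta_1)$ has an $F$-pattern. In its chart, put

$$\theta=\big(1-\zeta(\operatorname{dist}(z,\partial\Omega)/r)\big)\theta_1+\theta_2.$$

Here $\theta_2$ is smooth, is supported in a disc of radius $r$ compactly contained in $\Omega\setminus\overline{B_5}$, and is chosen so that $\int_\Omega\theta=0$.

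The modulus $\lambda=\Pi'(\theta)$ takes values in $[0,L]$, and its $x$-derivatives in $B_4^+$ are bounded uniformly in $r$. It differs from $\Pi'(\theta_1)$ on a set of area $O(r)$. By Lemma 2.3, for small $r$ it has an $F$-pattern $\bar U$. The domain, coefficients and tractions are smooth, and $\Gamma_D$ is a union of components, so $\bar U\in C^\infty(\overline\Omega)^2$.

Since $\theta\in C_c^\infty(\Omega)$ has mean zero and $\Omega$ is connected, there is $u^0\in C_c^\infty(\Omega)^2$ with $\operatorname{div}u^0=\theta$.

(b) *The equations.* We look for solutions

$$u^-=u^0+tX,\qquad u^+=u^-+tU,\qquad U=\bar U+Y,$$

with small $t>0$. The difference of their stresses is $tS_t$, where

$$S_t=2\mu e(U)+\Big(\int_0^1\Pi'(\theta+t\operatorname{div}X+rt\operatorname{div}U)\,dr\Big)(\operatorname{div}U)I.$$

In particular, $S_0=\sigma_\lambda(U)$. With $\mathcal V$ and $\omega$ as in Lemma 2.2, we ask that $(Y,\eta)\in\mathcal V\cap C^{k,1/2}(\overline\Omega)^4$ satisfy

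$$\begin{gathered}\operatorname{div}S_t=0,\qquad\Delta\eta=0\qquad\text{in }\Omega,\\ \sin\omega\,\big(S_t-\sigma_\lambda(\bar U)\big)n+\cos\omega\,\partial_n\eta=0\qquad\text{on }\partial\Omega\setminus\Gamma_D.\end{gathered}\tag{4.1}$$

Apply the affine formulas of Lemma 2.1, with the coefficients belonging to $\bar U$, to the data $(U,S_tn)$. Denote the result by $(w,s^-,q^-)$. Let $\Theta$ be the inverse of the diffeomorphism $a\mapsto\Pi(a)+2\mu a$, and put

$$\hat w=\Big(-\frac{s^-}\mu-w_2',\ -w_1'+t^{-1}\Theta\big(t(2\mu w_1'-q^-)\big)\Big).$$

This expression extends smoothly to $t=0$, because $\Theta(0)=0$. A field with value $tw$ and $y$-derivative $t\hat w$ on $\Gamma_0$ has traction $t(s^-,q^-)$ under (1.4).

Extend $w$ and $\hat w$ by zero to $\partial\Omega$. Let

$$\mathcal E:C^{k,1/2}(\partial\Omega)^2\times C^{k-1,1/2}(\partial\Omega)^2\to C^{k,1/2}(\overline\Omega)^2$$

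be a bounded linear operator that produces a field with given boundary value and inward normal derivative. Our last equation is

$$X=\mathcal E(w,\hat w).\tag{4.2}$$

(c) *Solvability.* Since $\Pi$ is smooth, (4.1)–(4.2) are defined by continuously differentiable maps of $(t,Y,\eta,X)$ between Hölder spaces. At $t=0$, neither (4.1) nor the right side of (4.2) depends on $X$. So there is a solution at $t=0$ with $Y=\eta=0$, and the derivative in $(Y,\eta,X)$ at this solution is block triangular.

One diagonal block is the identity. The other is

$$(Y,\eta)\mapsto\big(\operatorname{div}\sigma_\lambda(Y),\ \Delta\eta,\ \sin\omega\,\sigma_\lambda(Y)n+\cos\omega\,\partial_n\eta\big).$$

This is the boundary value problem of the coercive form (2.3). By the Lax–Milgram theorem and Schauder regularity, it is an isomorphism from $\mathcal V\cap C^{k,1/2}(\overline\Omega)^4$ onto $C^{k-2,1/2}(\overline\Omega)^4\times C^{k-1,1/2}(\partial\Omega\setminus\Gamma_D)^2$. The implicit function theorem therefore solves (4.1)–(4.2) for small $t$, continuously in $t$.

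We have $Y=0$ on $I_0$, and $S_tn=\sigma_\lambda(\bar U)n$ on $\partial\Omega\setminus(\Gamma_D\cup I_1)$. Hence $(U,S_tn)$ is a small admissible perturbation of the data of $\bar U$. By Lemma 2.1 and the homogeneity of (1.6), both $u^-$ and $u^+$ satisfy (1.6) for small $t>0$. Both satisfy (1.5) with $f=-\operatorname{div}\sigma(u^-)$, and they are distinct. □

As a consequence of Theorems 4.1 and 4.2, we obtain the following result on error bounds.

**Corollary 4.1** *For the body of Theorem 4.1, and for every body in Theorem 4.2, each $F>0$ admits a load for which SCP is solvable but no estimate*

$$\|u-u_0\|\le\Psi\big(\mathcal G(u)\big)$$

*holds throughout the domain of $\mathcal G$. Here $u_0$ is any solution, $\mathcal G$ is any gap function, $\|\cdot\|$ is any norm on $V$, and $\Psi$ is any function with $\Psi(0)=0$.*

*Proof* A gap function vanishes at both solutions $u^\pm$, so the estimate would give $u^+=u_0=u^-$. □

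**Remark 4.3** The residual, regularized and $D$-gap bounds considered in [2, 3] have this form. They therefore do not extend to Coulomb friction under strong monotonicity, Lipschitz continuity and smallness of $F$ alone, even if the threshold may depend on the body.

**Remark 4.4** The construction gives no useful modulus of continuity for $\lambda$ at $z_*$. It does not decide uniqueness for small $F$ for a fixed linear body with constant or Hölder continuous moduli. The loads in Theorem 4.2 are not claimed to be small. Corollary 4.1 concerns the distance to a given solution, not the distance to the solution set.
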